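\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Inverse Maximax Minimax Quotient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximax Minimax Quotient $r_{X,Y}$ of two polytopes measures, in each direction, how much a control system slows down when it loses authority over some of its actuators. We ask whether this ratio determines $Y$. We prove that it determines every polytope $Y$ if and only if the normal fan of $X$ is centrally symmetric, and that for every $X$ it determines polytopes in general position. When $X$ is a segment, a polytope is determined even among all convex bodies, and the segment can be recovered too, up to the obvious invariances. In contrast, we construct two different convex bodies of revolution that have the same quotient with respect to a segment.
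\end{abstract}

\textbf{AMS Classification:} 52A20; 52B11; 90C32; 90C47

\section{Introduction}

Geometric tomography asks which measurements suffice to identify a convex set \cite{gardner_book}. For instance, Falconer \cite{falconer} and Gardner \cite{gardner} showed that a convex body is determined by the volumes of its hyperplane sections through two interior points. Yaskin \cite{yaskin} obtained uniqueness for polytopes from sections tangent to an interior sphere, and further results of this kind are in \cite{yaskin_zhang}. These data are all sizes. The measurement studied here is a ratio, and it comes from control theory.

Bouvier, Xu and Ornik \cite{driftless,integrators} consider a system whose velocity is $x+y$, with $x$ and $y$ in polytopes $X$ and $Y$. If $x$ falls into the hands of an adversary, the time needed to travel in direction $d$ is multiplied by the Maximax Minimax Quotient $r_{X,Y}(d)$. Bouvier and Ornik \cite{source} located the maximum of this function when $X$ is a segment. Their proof describes its whole graph, which is flat over the faces of $Y$ and moves when a vertex is crossed. This description suggests an inverse problem that, to our knowledge, has not been considered: \emph{does the graph of $r_{X,Y}$ determine $Y$?} There are two obstacles. A ratio forgets any common factor of its two terms, even one depending on $d$, and a flat piece of the graph does not reveal the orientation of the corresponding face.

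We solve this problem for polytopes $X$ of every dimension. The Inverse Maximax Minimax Quotient Theorem states that $Y\mapsto r_{X,Y}$ is injective on polytopes exactly when $X$ and $-X$ have the same normal fan. In \cite{driftless,integrators} the set $X$ is a linear image of a box, so this condition always holds. Given $X$, the ratio of the two reach times therefore determines each of them, however many actuators are lost. For segments, the setting of \cite{source}, we also treat general convex bodies. Polytopes remain determined in this larger class, but injectivity fails.

Section~\ref{sec:prelim} recovers the numerator and the denominator wherever the quotient is not locally constant. Section~\ref{sec:main} states our two main theorems and derives them from the lemmas of Section~\ref{sec:lemmas}, on polytopes, and of Section~\ref{sec:profiles}, on convex bodies. Section~\ref{sec:example} exhibits sets that the quotient cannot distinguish.

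\emph{Notation:} We work in $\R^n$ with $n\geq2$. The unit sphere is $\mathbb S$, the interior of a set $K$ is $K^\circ$, and $\R^+:=[0,\infty)$. Sums and differences of sets are taken elementwise. The support function of a compact convex set $K$ is $h_K(b):=\max_{z\in K}\ip bz$. If $0\in K^\circ$, its gauge is $d\mapsto\min\{s\geq0:d\in sK\}$. Piecewise affine functions have finitely many pieces.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a convex polytope with $\dim X\geq1$, and $w(b):=h_X(b)+h_X(-b)$ is its width function.

\begin{definition}
A set $Y$ is \emph{admissible} if it is compact and convex and $-X\subset Y^\circ$.
\end{definition}

For $Y$ admissible and $d\in\mathbb S$, the quotient of \cite{source} is
\begin{equation}\label{eq:r}
r_{X,Y}(d):=\frac{\max\limits_{x\in X,\ y\in Y}\big\{\|x+y\|:x+y\in\R^+d\big\}}{\min\limits_{x\in X}\ \max\limits_{y\in Y}\big\{\|x+y\|:x+y\in\R^+d\big\}}.
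\end{equation}
It is unchanged when $(X,Y)$ is replaced by $(\lambda X+t,\lambda Y-t)$ with $\lambda>0$ and $t\in\R^n$. We introduce
\[
N:=X+Y\qquad\text{and}\qquad M:=\bigcap_{x\in X}(x+Y).
\]
Admissibility gives $0\in M^\circ$ and $M\subset N$. Let $\nu$ and $\mu$ be the gauges of $N$ and $M$.

\begin{proposition}\label{prop:gauges}
Let $Y$ be admissible. Then,
\begin{enumerate}[(i)]
\item the numerator and the denominator of \eqref{eq:r} are $1/\nu(d)$ and $1/\mu(d)$,
\item $X$ and $\nu$ determine $Y$, and $M=\{z:z+X-X\subset N\}$,
\item $\mu(e)>\nu(e)$ for every nonzero $e\in X-X$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Each set $x+Y$ meets $\R^+d$ in a segment starting at $0$. The longest of these segments is their union $N\cap\R^+d$, and the shortest is their intersection $M\cap\R^+d$.

(ii) We have $h_Y=h_N-h_X$. Moreover, $z\in M$ means $z-X\subset Y$. Adding $h_X$ to both support functions shows that this is equivalent to $z-X+X\subset N$.

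(iii) Since $e/\mu(e)\in M$, part (ii) gives $e/\mu(e)+e\in N$.
\end{proof}

From now on we regard $r_{X,Y}=\mu/\nu\geq1$ as a continuous function on $\R^n\setminus\{0\}$, homogeneous of degree zero.

If $Y$ is a polytope, then $M$ is the polytope defined by the inequalities
\begin{equation}\label{eq:M}
\ip bz\leq h_Y(b)-h_X(-b),\qquad b\text{ an outer facet normal of }Y.
\end{equation}
A \emph{facet vector} of $M$ is an outer facet normal $b$ scaled so that $h_M(b)=1$. It is \emph{active} at $d$ if $\ip bd=\mu(d)$. Since $\mu$ is the maximum of the forms $\ip b\cdot$, its subgradients at $d$ are the convex combinations of the active facet vectors.

\begin{definition}
The \emph{normal cone} of $X$ at a vertex $x$ is $C(x):=\{b:\ip bx=h_X(b)\}$. The polytope $X$ has a \emph{symmetric normal fan} if for each vertex $x$ there is a vertex $x'$ with $C(x')=-C(x)$.
\end{definition}

Every polytope with a center of symmetry has this property, as does every polygon whose edges come in parallel pairs. Full-dimensional polytopes of this kind are called locally point symmetric in \cite{do}, where they arise in additive combinatorics.

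\begin{proposition}\label{prop:max}
Let $Y$ be an admissible polytope and let $r_{X,Y}$ have a local maximum of value $c$ at $d$, not necessarily strict. Then every facet vector $b$ of $M$ active at $d$ satisfies
\begin{equation}\label{eq:width}
w(b)=c-1,
\end{equation}
and all these vectors lie in a single normal cone of $X$.
\end{proposition}
\begin{proof}
Near $d$ we have $\ip b\cdot\leq\mu\leq c\nu$, with equality at $d$. The convex function $c\nu-\ip b\cdot$ thus has a local, hence global, minimum $0$ at $d$. Therefore $h_N(b)=c$. On the other hand, each facet of $M$ comes from one of the inequalities \eqref{eq:M}, so $1=h_Y(b)-h_X(-b)=h_N(b)-w(b)$. This proves \eqref{eq:width}.

Write $d/\nu(d)=x+y$ with $x\in X$ and $y\in Y$. Every active $b$ satisfies $\ip b{x+y}=c=h_X(b)+h_Y(b)$, so $\ip bx=h_X(b)$. These vectors therefore lie in the normal cone of any vertex of the smallest face of $X$ containing $x$.
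\end{proof}

\begin{definition}
A \emph{plateau} is a connected component of the open set of points of $\R^n\setminus\{0\}$ near which $r_{X,Y}$ is constant.
\end{definition}

When two admissible sets $Y_1,Y_2$ have the same quotient $r$, we index the associated objects by $i\in\{1,2\}$ and set
\[
\varphi:=\frac{\mu_2}{\mu_1}=\frac{\nu_2}{\nu_1}.
\]
By Proposition~\ref{prop:gauges}, $Y_1=Y_2$ if and only if $\varphi\equiv1$. Our preliminary theorem needs no assumption on the shape of $X$.

\begin{theorem}\label{thm:slopes}
If two admissible polytopes have the same quotient, then $\varphi=1$ outside of the plateaus. In particular, $\varphi=1$ at every nonzero boundary point of a plateau.
\end{theorem}
\begin{proof}
Intersect the cones over the facets of $M_1$, $N_1$, $M_2$ and $N_2$ in all possible ways. We call the $n$-dimensional intersections, with the origin removed, \emph{cells}. They are connected and cover $\R^n\setminus\{0\}$. A cell is \emph{sloped} if $r$ is not constant on it. As $r$ is a ratio of linear forms on each cell, the complement $E$ of the plateaus is the union of the sloped cells.

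On a sloped cell write $\mu_i=\ip{b_i}\cdot$ and $\nu_i=\ip{a_i}\cdot$. Then $\ip{b_1}\cdot\ip{a_2}\cdot=\ip{b_2}\cdot\ip{a_1}\cdot$ as polynomials. Since $b_1$ and $a_1$ are not proportional, $b_2$ is a multiple of $b_1$. Thus $\varphi$ is constant on each sloped cell, and so on each connected component of $E$.

Let $E_0$ be such a component and $\lambda$ the value of $\varphi$ on it. Choose $d$ maximizing $r$ over the compact set $E_0\cap\mathbb S$. Since $r\geq1$ is not constant on $E_0$, we have $c:=r(d)>1$. On every cell containing $d$, either $r$ is constant or the cell lies in $E_0$. Hence $d$ is a local maximum of $r$. A sloped cell containing $d$ provides facet vectors $b$ of $M_1$ and $\lambda b$ of $M_2$, both active at $d$. By \eqref{eq:width}, $w(b)=c-1=\lambda w(b)$, so $\lambda=1$.
\end{proof}

It remains to understand what can happen on the plateaus, and this depends on the shape of $X$.

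\section{The Inverse Maximax Minimax Quotient Theorem}\label{sec:main}

\begin{theorem}[Inverse Maximax Minimax Quotient Theorem]\label{thm:main}
Let $X$ be a polytope in $\R^n$ with $n\geq2$ and $\dim X\geq1$.
\begin{enumerate}[(i)]
\item The map $Y\mapsto r_{X,Y}$ is injective on admissible polytopes if and only if $X$ has a symmetric normal fan.
\item Whatever the normal fan of $X$, let $Y$ be an admissible polytope. For all $t$ outside of a finite union of hyperplanes, if $Y+t$ is admissible, then no other admissible polytope has the same quotient as $Y+t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take two admissible polytopes with the same quotient. Theorem~\ref{thm:slopes} gives $\varphi=1$ outside of the plateaus, and Lemma~\ref{lem:one} gives $\varphi=1$ on the plateaus of value $1$. Only the plateaus of value $c>1$ are left.

(i) By Lemma~\ref{lem:fan}, the normal fan is symmetric exactly when $w$ is linear on every normal cone of $X$. In that case Lemma~\ref{lem:plateau} shows that $\varphi=1$ on the remaining plateaus. Otherwise, Lemma~\ref{lem:cut} constructs two different admissible polytopes with the same quotient.

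(ii) It suffices to verify conditions (a) and (b) of Lemma~\ref{lem:generic} for $Y+t$. Translating $Y$ by $t$ translates $M$ and $N$ by $t$, and turns a facet vector $b$ into $b/(1+\ip bt)$. Condition (a) can only fail if
\[
\frac{1+\ip bt}{w(b)}=\frac{1+\ip{b'}t}{w(b')}
\]
for two distinct facet vectors with $w(b),w(b')>0$. This equation defines a hyperplane, because $b'$ is not a positive multiple of $b$. Condition (b) can only fail if $c(F+t)=G+t$ for a facet $F$ of $M$, a facet $G$ of $N$ and some $c>1$. Then $c$ is the ratio of the diameters of $G$ and $F$, so each pair $(F,G)$ excludes at most one point $t$.
\end{proof}

For a segment we can let the competitor be any convex body, and we can let the segment be unknown.

\begin{theorem}\label{thm:segment}
Let $X$ be a segment in $\R^n$ with $n\geq2$.
\begin{enumerate}[(i)]
\item Let $Y$ be an admissible polytope, $\tilde X$ a segment, and $\tilde Y$ any convex body admissible for $\tilde X$. If $r_{\tilde X,\tilde Y}=r_{X,Y}$, then $(\tilde X,\tilde Y)=(\lambda X+t,\lambda Y-t)$ for some $\lambda>0$ and $t\in\R^n$.
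\item Two admissible convex bodies with the same quotient and the same projection along $X$ are equal.
\item There are two different admissible convex bodies of revolution, both centrally symmetric, with the same quotient.
\end{enumerate}
\end{theorem}
\begin{proof}
By invariance we may assume that all segments are centered at $0$, and we write $X=[-e/2,e/2]$.

(i) Lemma~\ref{lem:direction} shows that $\tilde X$ is parallel to $X$. After rescaling, $\tilde X=X$. By Lemma~\ref{lem:verify}, the gauges of $X+Y$ and $X+\tilde Y$ agree on every line $\R e+v$ with $v\notin\R e$. By continuity they agree everywhere, so $\tilde Y=Y$.

(ii) For $v\notin\R e$, the minimum of $\nu_i$ on $\R e+v$ is the smallest $s>0$ with $v/s\in Y_i+\R e$. It is thus the same for both bodies. Lemma~\ref{lem:order} then forces $\nu_1=\nu_2$ on this line.

(iii) Such a pair is constructed in Section~\ref{sec:example}, using Lemma~\ref{lem:revolution}.
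\end{proof}

\section{Supporting Lemmata}\label{sec:lemmas}

This section contains the five lemmas used for Theorem~\ref{thm:main}. In Lemmas~\ref{lem:one}, \ref{lem:plateau} and \ref{lem:generic}, $Y_1$ and $Y_2$ are admissible polytopes with the same quotient $r$, and $P$ is a plateau on which $r=c$. Each point of $P$ is a local maximum, so Proposition~\ref{prop:max} applies there to both polytopes.

\begin{lemma}\label{lem:fan}
The normal fan of $X$ is symmetric if and only if $w$ is linear on $C(x)$ for every vertex $x$.
\end{lemma}
\begin{proof}
If $C(x')=-C(x)$, then $w(b)=\ip b{x-x'}$ on $C(x)$. Conversely, suppose that $w$ is linear on every normal cone. Then $h_X$ is linear on $-C(x)$. This cone shares an open set with some $C(x')$, so $h_X=\ip\cdot{x'}$ on $-C(x)$, that is, $-C(x)\subset C(x')$. Likewise $-C(x')\subset C(x'')$ for some vertex $x''$. Then $C(x)\subset C(x'')$, so $x''=x$ and both inclusions are equalities.
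\end{proof}

\begin{lemma}\label{lem:one}
If $c=1$, then $\varphi=1$ on $P$.
\end{lemma}
\begin{proof}
Take $d\in P$ and a nonzero $e\in X-X$. Since $r(\pm e)>1$, the half-line $\{d+te:t\geq0\}$ avoids the origin and leaves $P$ at some first time $t_0$. Before that time, every active facet vector $b$ of $M_i$ satisfies $w(b)=0$, and hence $\ip be=0$. Thus $\mu_i(d+te)$ is constant for $t\in[0,t_0]$. By Theorem~\ref{thm:slopes}, $\varphi(d)=\varphi(d+t_0e)=1$.
\end{proof}

\begin{lemma}\label{lem:plateau}
If $c>1$ and $w$ is linear on every normal cone of $X$, then $\varphi=1$ on $P$.
\end{lemma}
\begin{proof}
Suppose not. After exchanging $Y_1$ and $Y_2$ if needed, the maximum $\lambda$ of $\varphi$ on $\overline P\cap\mathbb S$ exceeds $1$. By Theorem~\ref{thm:slopes} it is reached at a point $d\in P$.

Let $b$ be a facet vector of $M_2$ active at $d$. Near $d$ we have $\ip b\cdot\leq\mu_2\leq\lambda\mu_1$, with equality at $d$. Hence $b/\lambda$ is a subgradient of $\mu_1$ at $d$, so it is a convex combination of active facet vectors of $M_1$. By Proposition~\ref{prop:max}, these lie in one normal cone of $X$, and $w=c-1$ at each of them. Linearity gives $w(b/\lambda)=c-1$. But \eqref{eq:width} applied to $Y_2$ gives $w(b)=c-1>0$, which contradicts $\lambda>1$.
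\end{proof}

\begin{lemma}\label{lem:generic}
Assume that
\begin{enumerate}[(a)]
\item $w$ does not take the same positive value at the facet vectors of two distinct intersecting facets of $M_1$,
\item no facet of $N_1$ has the form $\lambda F$ with $\lambda>1$ and $F$ a facet of $M_1$.
\end{enumerate}
If $c>1$, then $\varphi=1$ on $P$.
\end{lemma}
\begin{proof}
By \eqref{eq:width} and (a), exactly one facet vector of $M_1$ is active at each point of $P$. Since $P$ is connected, it is always the same vector $b$. Let $F$ be its facet. The set $P\cap F$ is bounded and open in the hyperplane $\ip b\cdot=1$, and $\mu_2=1$ on its relative boundary by Theorem~\ref{thm:slopes}. By convexity, $\mu_2\leq\ip b\cdot=\mu_1$ on $P$.

On $P$ we also have $c\nu_1=\ip b\cdot$, so $N_1$ has a facet $G$ in the hyperplane $\ip b\cdot=c$. By (b), the cones over $F$ and $G$ are different. Some cell from the proof of Theorem~\ref{thm:slopes} therefore lies in exactly one of them. On this cell, exactly one of $\mu_1$ and $\nu_1$ is proportional to $\ip b\cdot$. The cell is thus sloped, and $\varphi=1$ on it. Consequently, one of the convex functions $\mu_2$ and $c\nu_2$ equals $\ip b\cdot$ on an open set, and is at least $\ip b\cdot$ everywhere. These two functions coincide on $P$, so $\mu_2\geq\mu_1$ on $P$.
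\end{proof}

The next construction uses polyhedra circumscribed about $X-X$. It is a local variant of the classical link between tangential bodies and homothetic inner parallel bodies \cite[Section 3.1]{schneider}.

\begin{lemma}\label{lem:cut}
If $w$ is not linear on $C(x)$ for some vertex $x$, then two different admissible polytopes have the same quotient.
\end{lemma}
\begin{proof}
The interior of $C(x)$ meets no other normal cone, so $w>0$ on it. Since $w$ is sublinear but not linear there, we can find $b_1,b_2\in C(x)^\circ$ with $w(b_1+b_2)<w(b_1)+w(b_2)$. These vectors are not positive multiples of each other, nor negative ones because $0\notin C(x)^\circ$. Complete them to a basis $b_1,\dots,b_n$ in $C(x)^\circ$ and put $b_0:=b_1+\dots+b_n$. Then $0<w(b_0)<w(b_1)+\dots+w(b_n)$. Define
\[
K_1:=\{z:\ip{b_j}z\leq w(b_j),\ 1\leq j\leq n\},\qquad K_2:=\{z\in K_1:\ip{b_0}z\leq w(b_0)\}.
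\]
The set $T:=K_1\setminus K_2$ is bounded and contains the apex of $K_1$. Choose a cube $Q$ whose interior contains $-X$, $T-X$ and $2T+X-2x$, and let
\[
Y_i:=(2K_i-x)\cap Q.
\]
These polytopes are admissible, because $\ip{b_j}{x-x'}\leq w(b_j)<2w(b_j)$ for $x'\in X$ and $0\leq j\leq n$. They are different, because $Y_1\setminus Y_2=2T-x$.

Put $Q':=\{z:z-X\subset Q\}$. Using $\ip{b_j}x=h_X(b_j)$ we obtain
\[
M_i=K_i\cap Q'\qquad\text{and}\qquad 2K_i\cap(Q+x)\subset N_i\subset2K_i.
\]
In particular $T\subset M_1$, $2T\subset N_1$ and $M_2=M_1\cap K_2$. We also have $N_2=N_1\cap2K_2$. Indeed, let $z=x'+y\in2K_2$ with $x'\in X$ and $y\in Y_1$. If $y\in Y_2$, then $z\in N_2$. Otherwise $y\in2T-x$, so $z\in Q+x$ and again $z\in N_2$.

Let $\ell:=\ip{b_0}\cdot/w(b_0)$ and let $\psi:=\max\{0,\ip{b_1}\cdot/w(b_1),\dots,\ip{b_n}\cdot/w(b_n)\}$. We have shown that
\[
\mu_2=\max\{\mu_1,\ell\},\qquad2\nu_2=\max\{2\nu_1,\ell\},\qquad\mu_1\geq\psi,\qquad2\nu_1\geq\psi.
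\]
If $\ell(d)\leq\psi(d)$, neither gauge changes at $d$. If $\ell(d)>\psi(d)$, then some $\ip{b_j}d$ with $j\geq1$ is positive, so $\psi(d)>0$ and $d/\psi(d)\in T$. Hence $\mu_1(d)=2\nu_1(d)=\psi(d)$ and $\mu_2(d)=2\nu_2(d)=\ell(d)$, and both quotients equal $2$.
\end{proof}

\section{Profiles of Convex Bodies}\label{sec:profiles}

We turn to the lemmas used for Theorem~\ref{thm:segment}. Let $X=[-e/2,e/2]$, let $Y$ be any admissible convex body, and fix $v\notin\R e$. For $u\in\R$ we define the \emph{profiles}
\[
f(u):=\nu(ue+v),\qquad g(u):=\mu(ue+v),
\]
which are positive and convex. We write $r(u):=g(u)/f(u)$, and we use $\varphi(u)$ in the same way. Let $m:=\min f$, and let $[p,q]$ and $[p_*,q_*]$ be the sets of minimizers of $f$ and $g$. Finally, put
\[
\gamma:=\nu(e),\qquad S(u):=u+g(u).
\]
Each statement below about the right side of the profiles has a mirror image, obtained by replacing $e$ with $-e$.

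\begin{lemma}\label{lem:profile}
The profiles have the following properties.
\begin{enumerate}[(a)]
\item $q-p\geq m$ and $p<p_*\leq q_*<q$. If $\min r=1$, then $q-q_*=m$. If $\min r>1$, then $q-q_*<m$ and $p_*=q_*$.
\item For $u\geq q_*$ we have $f(S(u))=g(u)$, and the chord of $f$ over $[u,S(u)]$ has slope $1-1/r(u)$.
\item $r$ is nondecreasing on $[q_*,\infty)$, and its set of minimizers on $\R$ is $[p_*,q_*]$.
\item $0<\gamma<1$, the function $f(u)-\gamma u$ is nonincreasing with a finite limit at $+\infty$, and the chords of $f$ within $[u,\infty)$ have slope $\gamma-O(1/u)$ as $u\to\infty$.
\item $r(u)$ tends to $r_{X,Y}(e)=1/(1-\gamma)$ as $u\to\infty$. For $u\geq q_*$, it equals this value if and only if $f$ is affine on $[u,\infty)$.
\item $S(u')-S(u)\geq r(u)(u'-u)$ whenever $q_*\leq u<u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $0\in M^\circ$ and $M\pm e\subset N$, we have $\nu(\pm e)<1$. Thus $f$ is Lipschitz with a constant smaller than $1$. For $s\geq m$ write $\{f\leq s\}=[p(s),q(s)]$. The continuous function $q(s)-s$ is then strictly increasing, and $p(s)+s$ is strictly decreasing. By Proposition~\ref{prop:gauges}(ii),
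\begin{equation}\label{eq:levels}
g(u)\leq s\iff\max\{f(u-s),f(u+s)\}\leq s\iff p(s)+s\leq u\leq q(s)-s.
\end{equation}
The point $(qe+v)/m$ of $N$ lies on a translate of $X$ contained in $N$, so $q-p\geq m$. If $\min g=m$, then $[p_*,q_*]=[p+m,q-m]$. If $\min g>m$, the interval in \eqref{eq:levels} is a single point at $s=\min g$, and $q-m<q_*=p_*<p+m$. In both cases $p<p_*\leq q_*<q$.

A point $u\geq q_*$ is the right endpoint of $\{g\leq s\}$ for $s=g(u)$. Hence $S(u)=q(s)$, which gives (b). As $S$ is increasing on $[q_*,\infty)$, the slope in (b) is nondecreasing, and so is $r$. On $[p,q]$ we have $r=g/m$. Together with the mirror statement, this proves (c) and $\min r=(\min g)/m$, which completes (a).

The function $f(u)-\gamma u$ is convex, and for $u\geq0$ it lies between $-\nu(-v)$ and $\nu(v)$. This gives (d), and (e) follows from (b) and (d). Finally, the chord of $f$ over $[S(u),S(u')]$ has slope $1-(u'-u)/(S(u')-S(u))$. By convexity this is at least the slope in (b), which proves (f).
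\end{proof}

In particular, two bodies with the same quotient share $p_*$, $q_*$ and $\gamma$. We compare them along an orbit of $S$. Iterating chords toward a distinguished line is the method of \cite{falconer,gardner}, and a convergent product like the one below appears in \cite{yaskin_zhang}.

\begin{lemma}\label{lem:order}
If $Y_1$ and $Y_2$ have the same quotient, then $f_2-f_1$ is everywhere positive, everywhere negative, or identically zero.
\end{lemma}
\begin{proof}
Let $\delta:=f_2-f_1$ and $u\geq q_*$. Then $S_2(u)-S_1(u)=g_2(u)-g_1(u)=r(u)\delta(u)$. Let $\sigma(u)$ be the slope of the chord of $f_2$ between $S_1(u)$ and $S_2(u)$, or $\gamma$ if these points coincide. By Lemma~\ref{lem:profile}(b),
\[
\delta(S_1(u))=f_2(S_1(u))-f_2(S_2(u))+g_2(u)-g_1(u)=\big(1-\sigma(u)\big)\,r(u)\,\delta(u).
\]
By parts (b) and (d) of that lemma, the factor $(1-\sigma(u))r(u)$ is positive and equals $1+O(1/u)$. The iterates of $u$ under $S_1$ tend to infinity at a geometric rate, because $g_1\geq m_1$ and $g_1(u)\geq\gamma u-O(1)$. The product of the factors along the orbit thus converges to a positive number. Therefore $\delta(u)$ has the same sign, possibly zero, as the finite limit of $\delta$ at $+\infty$.

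The sign of $\delta$ is thus constant on $[q_*,\infty)$, and likewise on $(-\infty,p_*]$. On $[p_*,q_*]$ we have $\delta=m_2-m_1$.
\end{proof}

\begin{lemma}\label{lem:verify}
If $Y_1$ and $Y_2$ have the same quotient and $Y_1$ is a polytope, then $f_1=f_2$.
\end{lemma}
\begin{proof}
Assume that $f_1\neq f_2$. We will show that $q_2-p_2<m_2$, contradicting Lemma~\ref{lem:profile}(a). The functions $f_1$ and $g_1$ are piecewise affine, and statements about derivatives are understood outside of a finite set. We will use the following identity: if $a>0$, $\theta a$ and $\tilde a$ are affine on an interval, then
\begin{equation}\label{eq:second}
(\theta\tilde a)''=2a\,\theta'\,(\tilde a/a)'.
\end{equation}
It follows from $(\theta\tilde a)''=\theta''\tilde a+2\theta'\tilde a'$ and $0=\theta''a+2\theta'a'$.

\medskip
\emph{The last edge.} Let $U$ be the smallest number such that $f_1$ is affine on $[U,\infty)$. Then $U\geq q_1>q_*$. By Lemma~\ref{lem:profile}(e), $f_i(u)=\gamma u+\kappa_i$ on $[U,\infty)$ for both bodies. Hence
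\begin{equation}\label{eq:tail}
g_i(u)=\frac{\gamma u+\kappa_i}{1-\gamma}\qquad\text{whenever }u\geq q_*\text{ and }S_i(u)\geq U.
\end{equation}
Let $V:=\min\{u\geq q_*:S_1(u)\geq U\}$, so that $V<U$. On $(V,U)$ the function $\eta(u):=f_1(u)-\gamma u-\kappa_1$ is positive and decreasing, and $1/r=(1-\gamma)\big(1+\eta/(\gamma u+\kappa_1)\big)$. Thus $r'>0$ there.

Just to the left of $U$, both equalities \eqref{eq:tail} hold and $f_1$ is affine. Identity \eqref{eq:second} gives $0\leq f_2''=2g_1(1/r)'\varphi'$, so $\varphi=(\gamma u+\kappa_2)/(\gamma u+\kappa_1)$ is nonincreasing there and $\kappa_2\geq\kappa_1$. By Lemma~\ref{lem:order}, $f_2>f_1$ everywhere. Hence $\kappa_2>\kappa_1$ and $S_2>S_1$, so both equalities \eqref{eq:tail} hold on all of $(V,U)$. We conclude that
\begin{equation}\label{eq:forbidden}
r'\varphi'<0\quad\text{on }(V,U).
\end{equation}

\medskip
\emph{The orbit of the flat part.} Let $I_0:=(q_*,q_2)$ and $I_{k+1}:=S_2(I_k)$. We prove by induction that on $I_k$ the function $f_2$ is piecewise affine and $\varphi'\leq0$. This holds on $I_0$, where $f_2$ is constant and $f_1$ is nondecreasing. Suppose that it holds on $I_k$. On each subinterval where $f_1$, $g_1$ and $f_2$ are affine, \eqref{eq:second} gives $g_2''=2f_1r'\varphi'\leq0$. Since $g_2$ is convex, it is piecewise affine on $I_k$, and
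\begin{equation}\label{eq:zero}
r'\varphi'=0\quad\text{on }I_k.
\end{equation}
The shear $(u,s)\mapsto(u+s,s)$ maps the graph of $g_i$ over $[q_*,\infty)$ into the graph of $f_i$. Thus $f_2$ is piecewise affine on $I_{k+1}$.

For $u>q_i$ let $z_i(u):=u-f_i(u)/f_i'(u)$ be the zero of the tangent to $f_i$ at $u$. By convexity $z_i$ is nondecreasing. The shear fixes the horizontal axis, so the tangent to $g_i$ at $u>q_*$ vanishes at $z_i(S_i(u))$. For $u\in I_k$, the inequality $\varphi'(u)\leq0$ reads $g_2'/g_2\leq g_1'/g_1$, which is the first inequality in
\[
z_2(S_2(u))\leq z_1(S_1(u))\leq z_1(S_2(u)).
\]
Comparing the outer terms gives $f_2'/f_2\leq f_1'/f_1$ at $S_2(u)$. Thus $\varphi'\leq0$ on $I_{k+1}$, and the induction is complete. By \eqref{eq:forbidden} and \eqref{eq:zero}, no interval $I_k$ meets $(V,U)$.

\medskip
\emph{The length of the flat part.} Write $I_k=(\alpha_k,\beta_k)$. For $u\geq q_*$ we have
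\[
f_2(S_2(u))=r(u)f_2(u)\qquad\text{and}\qquad\varphi(S_2(u))=\frac{g_2(u)}{f_1(S_2(u))}\leq\frac{g_2(u)}{f_1(S_1(u))}=\varphi(u).
\]
With Lemma~\ref{lem:profile}(f), these show that $(\beta_k-\alpha_k)/f_2(\alpha_k)$ is nondecreasing in $k$, and that $\varphi(\alpha_k)\leq\varphi(q_*)=m_2/m_1$.

Take the largest $k$ with $\alpha_k<U$. As $I_k$ avoids $(V,U)$, we have $q_*<\beta_k\leq V$, and therefore $S_1(\beta_k)\leq U\leq S_2(\alpha_k)$. By Lemma~\ref{lem:profile}(f) applied to $Y_1$,
\[
r(\alpha_k)(\beta_k-\alpha_k)\leq S_2(\alpha_k)-S_1(\alpha_k)=r(\alpha_k)\big(f_2(\alpha_k)-f_1(\alpha_k)\big).
\]
It follows that
\[
\frac{q_2-q_*}{m_2}\leq\frac{\beta_k-\alpha_k}{f_2(\alpha_k)}\leq1-\frac1{\varphi(\alpha_k)}\leq1-\frac{m_1}{m_2},
\]
that is, $q_2-q_*\leq m_2-m_1$. Lemma~\ref{lem:profile}(a) now yields $\min r>1$, $p_*=q_*$ and $q_1-q_*<m_1$.

We also have $q_2\leq q_1$. Otherwise $r=g_2/m_2$ and $\varphi=m_2/f_1$ would both have nonzero derivatives on $(q_1,q_2)\subset I_0$, contrary to \eqref{eq:zero}. Hence $q_2-q_*<m_1$. Adding the two bounds gives $q_2-q_*<m_2/2$. The mirror argument gives $p_*-p_2<m_2/2$, and so $q_2-p_2<m_2$.
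\end{proof}

\begin{lemma}\label{lem:direction}
Let $Y$ be a polytope, $\tilde X=[-\tilde e/2,\tilde e/2]$ a segment and $\tilde Y$ a convex body admissible for $\tilde X$. If $r_{\tilde X,\tilde Y}=r_{X,Y}$, then $\tilde e\in\R e$.
\end{lemma}
\begin{proof}
Suppose that $e$ and $\tilde e$ span a plane $\Pi$. Let $Z$ be a connected component of the set of minimizers of the quotient on $\Pi\setminus\{0\}$. By Lemma~\ref{lem:profile}(c) and (e), $Z$ meets neither $\R e$ nor $\R\tilde e$. Take $v\in Z$ and form the profiles of $(X,Y)$. Then $Z$ is the cone over $\{ue+v:p_*\leq u\leq q_*\}$.

The same description holds for $(\tilde X,\tilde Y)$. By Lemma~\ref{lem:profile}(a), the gauge $\tilde\nu$ therefore coincides, near $Z$ in $\Pi$, with a nonzero linear form $\ell$ on $\Pi$ that vanishes at $\tilde e$. For $u$ near $[p_*,q_*]$ we obtain
\[
\tilde\mu(ue+v)=\ell(ue+v)\,g(u)/m.
\]
Where $g$ is affine, this convex function has second derivative $2\ell(e)g'/m$. But $g$ is affine with positive slope just after $q_*$, and affine with negative slope just before $p_*$. Hence $\ell(e)=0$, so $\ell$ vanishes on $\Pi$, a contradiction.
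\end{proof}

Our last lemma builds a body from a profile.

\begin{lemma}\label{lem:revolution}
Let $F:\R^+\to\R$ be convex, equal to $m>0$ on $[0,m/2]$, and equal to $\gamma u+\kappa$ for large $u$, where $0<\gamma<1$ and $\kappa>0$. Then there is an admissible body of revolution $Y=-Y$, with axis $\R e$ and radius $1/m$, whose profiles are as follows. For every unit vector $v\perp e$ and every $u\geq0$, we have $f(\pm u)=F(u)$, and $g(\pm u)$ is the unique solution $s$ of $F(u+s)=s$.
\end{lemma}
\begin{proof}
The function $F$ is the supremum of its right tangents $\alpha u+\beta$, and these satisfy $0\leq\alpha\leq\gamma$ and $\kappa\leq\beta\leq m$. Hence $\nu(ue+y):=\sup(\alpha|u|+\beta\|y\|)$, for $y\perp e$, defines a norm with profile $F(|u|)$. Its unit ball $N$ projects along $e$ onto the ball $\|y\|\leq1/m$. Since $F(m/2)=m$, it contains $y+X$ for each such $y$. Every chord of $N$ parallel to $e$ is thus at least as long as $X$, so $Y:=(N+e/2)\cap(N-e/2)$ satisfies $X+Y=N$. This set is admissible because $\nu(\pm e)=\gamma<1$. The description of $g$ follows from \eqref{eq:levels}, as $F$ is nondecreasing with slopes at most $\gamma$.
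\end{proof}

\section{Illustration}\label{sec:example}

The simplest polytope whose normal fan is not symmetric is a triangle. Let $X\subset\R^2$ have vertices $(1,0)$, $(0,1)$ and $(-1,-1)$, so that $h_X(-b)=2h_X(b)$ for each outer edge normal $b$. For the triangle $Y_1=5X$ we find $N_1=6X$ and $M_1=3X$. For the hexagon $Y_2=X-2X$ we find $N_2=2(X-X)$ and $M_2=X-X$. Both polygons, drawn in Figure~\ref{fig:triangle}, have the constant quotient $2$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.42]
\draw[blue] (5,0)--(0,5)--(-5,-5)--cycle;
\draw[red,thick] (3,2)--(2,3)--(-2,1)--(-3,-1)--(-1,-3)--(1,-2)--cycle;
\draw[fill=gray!25] (1,0)--(0,1)--(-1,-1)--cycle;
\node at (1.1,1) {$X$};
\node[blue] at (0.1,3.4) {$Y_1$};
\node[red] at (-1,-2) {$Y_2$};
\end{tikzpicture}
\caption{Two polygons with the same quotient with respect to a triangle $X$.}
\label{fig:triangle}
\end{figure}

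We now construct the bodies of Theorem~\ref{thm:segment}(iii). To simplify the numbers we use the shifted variable $t=u+68$. We will define functions $F_i$ and $G_i$ on $[68,\infty)$, with $F_i$ convex, such that
\begin{equation}\label{eq:example}
F_i\big(t+G_i(t)\big)=G_i(t)\qquad\text{and}\qquad G_1/F_1=G_2/F_2.
\end{equation}
Put $\xi:=405/8$ and
\[
G_1(t):=\begin{cases}t/8&\text{if }68\leq t\leq72,\\ t^2/576&\text{if }72\leq t\leq81,\\ 3(t-\xi)/8&\text{if }t\geq81,\end{cases}\qquad\qquad G_2(t):=\frac{3t}8.
\]
The function $G_1$ is continuous, with $G_1(72)=9$ and $G_1(81)=729/64$. Its slope is first $1/8$, then increases from $1/4$ to $9/32$, and finally equals $3/8$.

Let $F_1:=8$ on $[68,72]$ and $F_1(t):=t/9$ on $[72,81]$. The first equation of \eqref{eq:example} then holds for $i=1$ and $t\in[68,72]$. For $t\geq72$ we use it to define $F_1$ on $[81,\infty)$. This turns a slope $\sigma$ of $G_1$ into the slope $\sigma/(1+\sigma)$. The successive slopes of $F_1$ are thus $0$, then $1/9$, then values increasing from $1/5$ to $9/41$, and finally $3/11$. Hence $F_1$ is convex, and $F_1(t)=3(t-\xi)/11$ for $t\geq\tau:=81+729/64$.

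Let $F_2:=G_2F_1/G_1$, so that the second equation of \eqref{eq:example} holds. Substituting gives $F_2=24$ on $[68,81]$ and $F_2(t)=3t/11$ on $[\tau,\infty)$. For $t\geq68$ we have $t+G_2(t)=11t/8\geq93.5>\tau$, so the first equation holds for $i=2$ as well.

It remains to check that $F_2$ is convex. On $[81,\infty)$,
\[
F_2(t)=\frac{tF_1(t)}{t-\xi}=F_1(t)+\frac{3\xi}{11}+\frac{\xi}{t-\xi}\Big(F_1(t)-\frac3{11}(t-\xi)\Big).
\]
The last term is a product of two nonnegative, nonincreasing convex functions, so it is convex. At the junction with the flat part, the right derivative satisfies
\[
\frac{F_2'(81^+)}{24}=\frac1{81}+\frac{1/5}{9}-\frac8{243}=\frac2{1215}>0.
\]
Thus $F_2$ is convex on $[68,\infty)$.

The functions $u\mapsto F_i(u+68)$ have flat parts of lengths $4=8/2$ and $13\geq24/2$. Their final slope is $3/11$, and their final intercepts are positive because $\xi<68$. Lemma~\ref{lem:revolution} therefore provides, in every dimension $n\geq2$, two admissible centrally symmetric bodies of revolution. By \eqref{eq:example} their quotients agree off the axis, and hence everywhere. Their radii are $1/8$ and $1/24$, so one is three times as wide as the other.

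\section{Conclusion}

We studied how much of a polytope survives in its Maximax Minimax Quotient. Away from the plateaus, the quotient always determines both its numerator and its denominator. On the plateaus it does so for all polytopes $Y$ precisely when the normal fan of $X$ is symmetric, and for every $X$ when $Y$ is in general position. For a segment $X$, polytopes are determined among all convex bodies. General convex bodies are not, but they are determined once their projection along $X$ is known. We leave open whether polytopes are still determined among all convex bodies when $X$ has a symmetric normal fan and $\dim X\geq2$.

\end{document}
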